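# How large must the dimension be? Sharp rates and thresholds in the law of large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Latent Metric Space model, the principal component scores of $n$ points in $\mathbb R^p$ are known to lie uniformly close to a manifold if the kernel of the model has finite rank, the data have $4q$ moments, and $p/n\to\infty$. Under the same model and moment assumptions, we find the exact worst-case order of the uniform error for every finite-rank kernel. It vanishes if and only if $p/n^{1/(4q-1)}\to\infty$, so with four moments the critical dimension is $n^{1/3}$ rather than $n$. We then remove the finite-rank assumption: with no condition on eigenvalue gaps or decay, $p/n^{1/(4q-2)}\to\infty$ suffices for every continuous kernel. This exponent is also sharp. Every exponent between the two occurs, according to how well the manifold can be approximated by linear subspaces.

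## 1 Introduction

Principal component analysis (PCA) is often the first step in a search for clusters, loops or other shapes in data. Later steps, such as persistent homology, can be misled by a few misplaced points. It therefore matters whether *all* the principal component (PC) scores are accurate at once.

Whiteley, Gray and Rubin-Delanchy [2022] gave such a guarantee, which they called a law of large dimension. Their Theorem 1 says that, under the Latent Metric Space model, the scores are uniformly within $O_{\mathbb P}(n^{-1/2}+\sqrt{n/p})$ of points on a manifold. It requires a kernel of finite rank and is informative only when $p\gg n$. Both restrictions exclude cases of interest. For instance, the torus example in that paper has a kernel of infinite rank, $n=4000$ and $p=500$.

The aim of the present work is to determine how large $p$ has to be. With $4q$ moments, the answer is as follows.

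| Kernel | Uniform consistency holds, in the worst case, exactly when | $q=1$ |
|---|---|---|
| any finite-rank or sufficiently smooth kernel | $p\gg n^{1/(4q-1)}$ | $p\gg n^{1/3}$ |
| least favourable continuous kernel | $p\gg n^{1/(4q-2)}$ | $p\gg n^{1/2}$ |

No logarithmic factors are hidden here. For finite rank, we also obtain matching upper and lower bounds on the error itself. The lower bounds hold however the number of components is chosen.

## 2 The Latent Metric Space model

### 2.1 Model and assumptions

Let $\mathcal Z$ be a compact metric space, let $\mu$ be a Borel probability measure with support $\mathcal Z$, and let $n\ge2$. The model of Whiteley et al. [2022] has three mutually independent ingredients.

**Latent variables.** $Z_1,\dots,Z_n$ are i.i.d. with law $\mu$.

**Random fields.** $X_1,\dots,X_p$ are independent, jointly measurable, real random fields on $\mathcal Z$.

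**Noise.** $\mathbf E\in\mathbb R^{n\times p}$ has independent columns, each with mean zero and identity covariance. Entries within a column may be dependent.

For some $\sigma\ge0$, the data are $\mathbf Y_{ij}=X_j(Z_i)+\sigma\mathbf E_{ij}$. Assumptions A1–A3 below are those of the original theorem.

**A1.** Each function $(z,z')\mapsto\mathbb E[X_j(z)X_j(z')]$ is continuous.

**A2.** For some $q\ge1$ and $M\ge 1$, with $m:=4q$, we have $\mathbb E|X_j(z)|^m\le M^m$ and $\mathbb E|\mathbf E_{ij}|^m\le M^m$ for all $i,j,z$.

We assume that the kernel $f(z,z'):=p^{-1}\sum_j\mathbb E[X_j(z)X_j(z')]$ is not identically zero. Mercer's theorem [Steinwart and Christmann, 2008, Thm 4.49] gives $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $L_2(\mu)$-orthonormal functions $u_k$ such that
$$f(z,z')=\sum_k\lambda_ku_k(z)u_k(z')=\langle\phi(z),\phi(z')\rangle,\qquad \phi(z):=(\lambda_k^{1/2}u_k(z))_{k\ge1}\in\ell_2,$$
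with uniform convergence. The manifold is $\mathcal M:=\phi(\mathcal Z)$.

**A3.** $\lambda_r>0=\lambda_{r+1}$. In this case we regard $\phi$ as taking values in $\mathbb R^r$.

To grade kernels of infinite rank, we use the following condition, for $a\in[0,1/2)$.

**A4($a$).** There is $L<\infty$ such that, for each $k\ge1$, some subspace of $\ell_2$ of dimension at most $k$ is within distance $Lk^{-a}$ of every point of $\mathcal M$.

A4(0) always holds, with $L=M$. If $\sup_z\sum_{l>k}\lambda_lu_l(z)^2=O(k^{-2a})$, then A4($a$) holds. Finite-rank kernels satisfy it for every $a$. So does the kernel $\exp(-\|z-z'\|^2)$ on a compact subset of Euclidean space, as one sees by truncating the series for $\exp(2\langle z,z'\rangle)$.

### 2.2 Principal component scores and their error

For $r\le\min(n,p)$, let the columns of $\mathbf V\in\mathbb R^{p\times r}$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\mathbf Y^\top\mathbf Y$. The scores $\zeta_1,\dots,\zeta_n$ are the rows of $\mathbf{YV}$. Their uniform error is
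$$\mathcal E_r:=\inf_Q\max_{i\le n}\|p^{-1/2}Q\zeta_i-\phi(Z_i)\|,$$
where $Q$ ranges over linear isometries $\mathbb R^r\to\ell_2$. The target is the whole feature vector, even when the rank is infinite.

## 3 Uniform concentration of PC scores

Put $\beta:=(\iint f\,d\mu\,d\mu)^{1/2}$ and $\kappa:=n^{1/m}p^{2/m-1}$, and define
$$\rho:=\sqrt{\frac{\log n}{p}}+\frac{(np)^{1/m}}{p}+\beta\min\{(np)^{1/m-1/2},\kappa\},\qquad \bar\rho:=\sqrt{\frac{\log n}{p}}+\kappa .$$

**Theorem 1.** *Assume A1–A3. There is $C$, depending only on $q,M,\sigma$, such that for any $\delta\in(0,1)$, if*
$$n\ge C\lambda_r^{-2}\log(2/\delta)\quad\text{and}\quad p\ge C\lambda_r^{-2}\delta^{-1/q},\tag{1}$$
*then with probability at least $1-\delta$ there is an orthogonal $Q\in\mathbb R^{r\times r}$ with*
$$\max_{i\le n}\|p^{-1/2}Q\zeta_i-\phi(Z_i)\|\le \frac{C}{\lambda_r^{3/2}}\left(\frac{\sigma^2}{n}+\min\Big\{\frac{\rho}{\delta},\frac{\bar\rho}{\delta^{1/(2q)}}\Big\}\right).$$
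*The same holds for mutually dependent fields, with $C$ also depending on $M'$, provided that*
$$\sup_{z,z'}\Big\|p^{-1}\sum_jX_j(z)X_j(z')-f(z,z')\Big\|_{L^{2q}}\le M'p^{-1/2}.\tag{2}$$

For kernels of arbitrary rank, define
$$\kappa_a:=\min\{\kappa,\;n^{1/2-a}p^{1/m-1/2}\},\qquad \omega_r^2:=\sup_z\sum_k\min(\lambda_k,\lambda_r)\,u_k(z)^2 .$$

**Theorem 2.** *Assume A1, A2 and A4($a$). There is $C$, depending only on $q,M,\sigma,a,L$, such that for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E_r\le2\omega_r+\frac{C}{\lambda_r^{3/2}}\left(\frac{\sigma^2}{n}+\frac{\rho+\kappa_a}{\delta}\right)$$
*simultaneously for all $r$ which satisfy $\lambda_r>0$ and (1).*

Both theorems are proved in appendix B.

#### The roles of $p$ and $n$

Condition (1) does not couple $p$ to $n$. Since $\bar\rho\le2\sqrt{n/p}$, theorem 1 contains the original theorem up to constants, including its dependence on $\delta$. For fixed $\delta$ and $\sigma>0$ the rate is $n^{-1}+\rho$, and section 4 shows that this is exact.

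The last term of $\rho$ matters only when $q<3/2$ and $p>n$. For $q=1$ and $\beta>0$ there are five regimes.

| Range of $p$ | Exact order of the error |
|---|---|
| $n^{1/3}$ to $n/\log^2n$ | $n^{1/4}p^{-3/4}$ |
| $n/\log^2n$ to $n\log^2n$ | $\sqrt{\log n/p}$ |
| $n\log^2n$ to $n^2$ | $(np)^{-1/4}$ |
| $n^2$ to $n^{5/2}$ | $n^{1/4}p^{-1/2}$ |
| beyond $n^{5/2}$ | $n^{-1}$ |

#### The dimension $r$

With $a=0$, theorem 2 needs only A1 and A2. It allows $\lambda_r=\lambda_{r+1}$, and it allows $r$ to be chosen from the data within the range (1).

If the rank is infinite, then $\omega_r\to0$ as $r\to\infty$. Indeed, for any $l$,
$$\omega_r^2\le M^2\lambda_r/\lambda_l+\sup_z\sum_{k>l}\lambda_ku_k(z)^2,$$
and the last term vanishes as $l\to\infty$ by Mercer's theorem. If the eigenfunctions are uniformly bounded and $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$, then $\omega_r^2\asymp\sum_{k>r}\lambda_k$. This is the mean squared distance from $\phi(Z_1)$ to the best $r$-dimensional subspace.

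## 4 Lower bounds and the critical dimension

Fix $\mathcal Z$, $\mu$, a continuous positive semi-definite kernel $f\ne0$, $\sigma>0$ and $q\ge1$. Fix also
$$M\ge M_0:=2+\sqrt m\,\max\{1,\sup_zf(z,z)^{1/2}\}.$$
Let $\mathcal P_{n,p}$ be the class of models with these ingredients which satisfy A1 and A2.

We shall also use the following kernels on the circle $\mathbb R/\mathbb Z$, with $\mu$ uniform:
$$f_a(z,z'):=4+2\sum_{k\ge1}k^{-1-2a}\cos2\pi k(z-z'),\qquad 0<a<1/2 .$$
Truncating the series shows that $f_a$ satisfies A4($a$).

**Theorem 3.** *There are $c>0$ and $n_0$, depending only on $f,\mu,q,\sigma$, such that for all $n\ge n_0$ and $p\ge1$, some model in $\mathcal P_{n,p}$ satisfies*
$$\mathbb P\Big(\min_{r}\mathcal E_r\ge c\min\{1,\;n^{-1}+\rho\}\Big)\ge c .$$
*If $f=f_a$, then $\rho$ may be replaced by $\rho+\kappa_a$.*

The proof is in appendix C. The terms $n^{-1}$, $\sqrt{\log n/p}$ and $(np)^{1/m}/p$ are already attained with Gaussian fields and i.i.d. noise.

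Given a sequence $p=p_n$, call the scores *uniformly consistent* if there are $r_n$ such that $\sup_{\mathcal P_{n,p}}\mathbb P(\mathcal E_{r_n}>\epsilon)\to0$ for every $\epsilon>0$. Define
$$\theta(a):=\max\left\{\frac1{4q-1},\;\frac{\min\{1,4q(1-2a)\}}{4q-2}\right\}.$$

**Corollary 4.**

*i) For every kernel, $p/n^{1/(4q-1)}\to\infty$ is necessary for uniform consistency, and $p/n^{1/(4q-2)}\to\infty$ is sufficient.*

*ii) Under A4($a$), $p/n^{\theta(a)}\to\infty$ is sufficient. In particular, the necessary condition in i) is sufficient if $f$ has finite rank, or if A4($a$) holds with $a\ge\frac12-\frac{2q-1}{4q(4q-1)}$.*

*iii) For $f=f_a$, uniform consistency holds if and only if $p/n^{\theta(a)}\to\infty$.*

*Proof.* We have
$$\frac{(np)^{1/m}}p=\Big(\frac{n}{p^{m-1}}\Big)^{1/m},\qquad \kappa_a=\min\Big\{\Big(\frac n{p^{m-2}}\Big)^{1/m},\Big(\frac{n^{m(1-2a)}}{p^{m-2}}\Big)^{1/(2m)}\Big\}.$$
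The last term of $\rho$ always vanishes as $n\to\infty$. Hence $\rho\to0$ if and only if $p/n^{1/(m-1)}\to\infty$. Likewise, $\rho+\kappa_a\to0$ if and only if $p/n^{\theta(a)}\to\infty$.

The necessity claims now follow from theorem 3. Sufficiency for finite rank follows from theorem 1. For infinite rank, apply theorem 2 with $r_n\to\infty$ so slowly that $\lambda_{r_n}^{-2}(n^{-1}+\rho+\kappa_a)\to0$. Finally, $\theta(0)=1/(4q-2)$. ∎

**Relation to the literature.** The closest result is Theorem 1 of Whiteley et al. [2022]. To our knowledge, its journal version [Whiteley et al., 2026] allows mixing fields but keeps the finite rank and the rate $n^{-1/2}+\sqrt{n/p}$. Sansford et al. [2025] show that dimension $\gg\log n$ suffices in a related sub-Gaussian model. Their result concerns dot products of the raw data rather than PC scores.

Under A3 the model is a factor model. For estimated factors, the known uniform rates include:

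- $n^{-1/2}+\sqrt{n/p}$ [Bai, 2003];
- $n^{-1/2}+n^{1/4}p^{-1/2}$ [Fan et al., 2013];
- $n^{-1/2}+n^{1/k}p^{-1/2}$, when certain normalised sums over the $p$ coordinates have $k$ moments [Tavakoli et al., 2019].

These works permit dependence between noise columns, which we do not. Even with $k=4q$, however, the last rate requires $p\gg n^{1/(2q)}$, which is polynomially more than the threshold in corollary 4. The recent preprint arXiv:2612.33966 gives finite-sample bounds for finite-rank factor models, under a condition that limits $p$ to a power of $n$. We have not compared its bounds with ours term by term.

Row-wise bounds under light tails and independent noise rows are given by Abbe et al. [2022], Agterberg et al. [2022] and Tong et al. [2023]. Neither property is available here. We are not aware of earlier matching lower bounds for PC scores under moment assumptions, or of the thresholds for infinite rank.

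## 5 Discussion

### 5.1 Outline of the proofs

Under A2, the largest entry of $\mathbf Y$ can have size $h\approx(np)^{1/m}$. Such an entry moves the score of its row by about $hb/p$, where $b$ is the loading of its column. If the entry is independent of the rest of the column, then $b\approx1$, which gives the exponent $1/(m-1)$. A rough field can have a narrow peak of height $h$ together with a loading $b\approx p^{1/m}$, which gives $1/(m-2)$. Noise that is merely uncorrelated can do the same, but its covariance forces $b\lesssim\sqrt{p/n}$. This explains the last term of $\rho$.

For the upper bounds, we substitute the eigenvector equation into itself once. This is a familiar device; see Bai [2003] and Cape et al. [2019]. We then bound the rows of each term by truncating whole columns and applying a Fuk–Nagaev inequality. The part of $\phi$ missed by the leading components is handled by a regularisation argument of the kind used by Rudi et al. [2013]. The lower bounds rest on a deterministic converse, lemma 11, which treats all $r$ at once.

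### 5.2 Clipping the data

Theorem 3 concerns ordinary PCA, not all estimators. Truncation is a standard remedy for heavy tails [Fan et al., 2021], and our matrix estimates show that it removes the polynomial terms.

**Proposition 5.** *Assume A1 and A2, and compute the scores after clipping each entry of $\mathbf Y$ to $[-\tau,\tau]$, where $\tau=(p/\log n)^{1/4}$. There is $C=C(M,\sigma)$ such that, with probability at least $1-2/n$,*
$$\mathcal E_r\le2\omega_r+C\lambda_r^{-1}\big(\sigma^2/n+\sqrt{\log n/p}\big)$$
*for all $r$ with $\min(n,p)\ge C\lambda_r^{-2}\log n$. Under A3 the term $2\omega_r$ may be omitted.*

The proof is in section B.5.

### 5.3 Limits of the results

The lower bounds are worst-case statements. The kernel and moment bound are fixed, but the least favourable distributions vary with $(n,p)$. We do not claim that the dependence on $\lambda_r$ or $\delta$ is optimal. For infinite rank, it is the consistency threshold that we prove to be sharp, not the rate obtained by optimising over $r$.

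## A Two classical inequalities

Let $\xi_1,\dots,\xi_p$ be independent, centred random elements of a separable Hilbert space. The Marcinkiewicz–Zygmund inequality, combined with Minkowski's, gives for $s\ge2$
$$\Big\|\sum_j\xi_j\Big\|_{L^s}\le C_s\Big(\sum_j\|\xi_j\|_{L^s}^2\Big)^{1/2}.\tag{3}$$
The following is a special case of Einmahl and Li [2008, Theorem 4 of the arXiv version].

**Theorem 6** (Fuk–Nagaev inequality). *If $\ell>2$ and $\sum_j\mathbb E\|\xi_j\|^2\le V$, then for all $t>0$,*
$$\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|\ge2\sqrt V+t\Big)\le e^{-t^2/(3V)}+C_\ell\,t^{-\ell}\sum_j\mathbb E\|\xi_j\|^\ell .$$

## B Proofs and supporting results for theorems 1 and 2

### B.1 Definitions and preliminaries

Constants $C$ may change from line to line, and depend only on the parameters allowed in the result being proved. We write $Z=(Z_1,\dots,Z_n)$.

Equip $\mathbb R^n$ with the inner product $\langle x,y\rangle_n:=n^{-1}\sum_ix_iy_i$ and its norm $\|\cdot\|_n$. Adjoints and operator norms $\|\cdot\|$ refer to this inner product on $\mathbb R^n$, and to the usual ones on $\mathbb R^r$ and $\ell_2$. We also write $|x|_\ell:=(\sum_i|x_i|^\ell)^{1/\ell}$ and $|x|_\infty:=\max_i|x_i|$.

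A linear map $A$ from a Hilbert space into $\mathbb R^n$ has *rows* $A_i$, defined by $(Ax)_i=\langle A_i,x\rangle$. Put $\|A\|_\infty:=\max_i\|A_i\|$. Then
$$\|A\|\le\|A\|_\infty,\qquad\|AA'\|_\infty\le\|A\|_\infty\|A'\|.$$
The map $x\otimes y:u\mapsto\langle y,u\rangle x$ has rows $x_iy$.

Let $\Phi:\ell_2\to\mathbb R^n$ have rows $\phi(Z_i)$. Then $\|\Phi\|_\infty\le M$ and $\mathbb E[\Phi^*\Phi]=\Sigma:=\mathrm{diag}(\lambda_k)$. Since $r\lambda_r\le M^2$, condition (1) ensures that $r\le\min(n,p)$.

Let $Y_j$ and $E_j$ be the columns of $\mathbf Y$ and $\mathbf E$, and write $X_j$ also for the vector $(X_j(Z_i))_{i\le n}$. Define
$$T:=p^{-1}\sum_jY_j\otimes Y_j=(np)^{-1}\mathbf{YY}^\top,\qquad S:=p^{-1/2}\mathbf{YV}.$$
If $\Lambda$ is the diagonal matrix of the $r$ largest eigenvalues of $T$, then
$$TS=S\Lambda,\qquad S^*S=\Lambda.\tag{4}$$
Finally, let $\Delta:=T-\Phi\Phi^*-\sigma^2I/n$. Then $\Delta=B+\sigma K+\sigma^2N$, where
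$$B:=\frac1p\sum_jX_j\otimes Y_j-\Phi\Phi^*,\qquad K:=\frac1p\sum_jE_j\otimes X_j,\qquad N:=\frac1p\sum_jE_j\otimes E_j-\frac In .$$
We have $p^{-1}\sum_j\mathbb E[X_j\otimes X_j\mid Z]=\Phi\Phi^*$. Testing this against vectors orthogonal to the range of $\Phi$ shows that
$$X_j\in\mathrm{range}(\Phi)\quad\text{almost surely, for every }j.\tag{5}$$

### B.2 Proof of the concentration theorems

We work on the event where all the applicable bounds of lemma 9 hold, each with $\delta/5$ in place of $\delta$. This event does not depend on $r$.

Write $\lambda=\lambda_r\le M^2$. By (1), each of $\|\Phi^*\Phi-\Sigma\|$ and $\|\Delta\|$ is at most $\lambda/4$, and $\sigma^2/n\le\lambda/2$. So proposition 7 applies. Lemma 9 gives
$$\|\Delta\|_\infty\le\|B\|_\infty+C\delta^{-2/m}\bar\rho,\qquad \|\Delta\Phi\|_\infty\le M\|B\|_\infty+C\rho/\delta .$$
Since $\kappa p^{-1/2}\le(np)^{1/m}/p$, we have $\bar\rho p^{-1/2}\le\rho$. Also $4/m\le1$. Hence
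$$\|\Delta\|_\infty\|\Delta\|\le\lambda\|B\|_\infty+C\delta^{-4/m}\bar\rho p^{-1/2}\le\lambda\|B\|_\infty+C\rho/\delta .$$
Substituting these bounds and lemma 9 ii) into (7), we obtain
$$\|S-\Phi Q\|_\infty\le\frac{C\|B\|_\infty}{\lambda}+\frac C{\lambda^{3/2}}\Big(\frac{\sigma^2}n+\min\Big\{\frac\rho\delta,\frac{\bar\rho}{\delta^{2/m}}\Big\}\Big).\tag{6}$$
Theorem 2 follows from (6), (8) and lemma 9 v).

Now assume A3. For $x\in\mathbb R^r$ we have $|\Phi x|_\infty\le M\|x\|$ and $\|\Phi x\|_n^2\ge\frac34\lambda\|x\|^2$. By (5), the range of $B$ lies in that of $\Phi$. Therefore
$$\|B\|_\infty\le2M\lambda^{-1/2}\|B\|\le C\lambda^{-1/2}\delta^{-2/m}p^{-1/2}.$$
The first term of (6) is thus absorbed by the second, and theorem 1 follows from the last claim of proposition 7. This argument does not use lemma 9 v), so it remains valid under (2). ∎

### B.3 Matrix estimates

The next result is deterministic and holds for any data matrix.

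**Proposition 7.** *Let $\lambda=\lambda_r>0$. Suppose that $\|\Phi^*\Phi-\Sigma\|\le\lambda/4$, $\|\Delta\|\le\lambda/4$ and $\sigma^2/n\le\lambda/2$. Then there is an isometry $Q:\mathbb R^r\to\ell_2$ such that, with $C=C(M)$,*
$$\|S-\Phi Q\|_\infty\le C\left[\frac{\|\Delta\|+\sigma^2/n}{\lambda}+\min\Big\{\frac{\|\Delta\|_\infty}{\lambda^{1/2}},\;\frac{\|\Delta\Phi\|_\infty}{\lambda}+\frac{\|\Delta\|_\infty\|\Delta\|}{\lambda^{3/2}}\Big\}\right]\tag{7}$$
*and*
$$\max_i\|p^{-1/2}Q\zeta_i-\phi(Z_i)\|\le\|S-\Phi Q\|_\infty+2\omega_r .\tag{8}$$
*Under A3, $Q$ is an orthogonal $r\times r$ matrix and the term $2\omega_r$ may be omitted.*

*Proof.* Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\tilde T:=T-\sigma^2I/n=\Phi\Phi^*+\Delta$. The operators $\Phi\Phi^*$ and $\Phi^*\Phi$ have the same nonzero eigenvalues, so Weyl's inequality gives $|\gamma_k-\lambda_k|\le\lambda/2$. Thus $\Gamma:=\Lambda-\sigma^2I/n\succeq\lambda I/2$.

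By (4), $U:=S\Lambda^{-1/2}$ is an isometry and $\tilde TU=U\Gamma$. Consequently
$$U\Gamma^{1/2}=\Phi H+R,\qquad H:=\Phi^*U\Gamma^{-1/2},\qquad R:=\Delta U\Gamma^{-1/2}.\tag{9}$$
Moreover $H^*H=I-\Gamma^{-1/2}U^*\Delta U\Gamma^{-1/2}$, so $\|H^*H-I\|\le2\|\Delta\|/\lambda\le1/2$. Hence $Q:=H(H^*H)^{-1/2}$ is an isometry, $\|H\|\le2$, and $\|H-Q\|\le2\|\Delta\|/\lambda$.

The matrix $D:=(\Lambda\Gamma^{-1})^{1/2}$ satisfies $\|D-I\|\le\sigma^2/(n\lambda)\le1/2$. By (9), $S=(\Phi H+R)D$, and so
$$\|S-\Phi Q\|_\infty\le M\|HD-Q\|+\tfrac32\|R\|_\infty\le M\,\frac{3\|\Delta\|+\sigma^2/n}{\lambda}+\tfrac32\|R\|_\infty .$$
The definition of $R$ gives $\|R\|_\infty\le(2/\lambda)^{1/2}\|\Delta\|_\infty$ and $\|R\|\le(2/\lambda)^{1/2}\|\Delta\|$. Substituting (9) into that definition gives $R=(\Delta\Phi H+\Delta R)\Gamma^{-1}$, whence
$$\|R\|_\infty\le\frac2\lambda\big(2\|\Delta\Phi\|_\infty+\|\Delta\|_\infty\|R\|\big).$$
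These bounds prove (7).

The rows of $S-\Phi Q$ are $p^{-1/2}\zeta_i-Q^*\phi(Z_i)$. For (8), it therefore suffices to show that $\|(I-QQ^*)\phi(z)\|\le2\omega_r$ for all $z$. Under A3 this norm is zero, because $Q$ maps $\mathbb R^r$ isometrically into itself.

In general, let $x$ be a unit vector orthogonal to the range of $Q$, and put $y=\Phi x$. Then $H^*x=0$, so $U^*y=0$. If $r=n$, this forces $y=0$. Otherwise,
$$\|y\|_n^4=\langle x,\Phi^*y\rangle^2\le\|\Phi^*y\|^2=\langle y,(\tilde T-\Delta)y\rangle_n\le(\gamma_{r+1}+\lambda/4)\|y\|_n^2\le\tfrac74\lambda\|y\|_n^2 .$$
In both cases $\langle x,\Sigma x\rangle\le\|y\|_n^2+\lambda/4\le2\lambda$. By the Cauchy–Schwarz inequality,
$$\langle x,\phi(z)\rangle^2\le\langle x,(\Sigma+\lambda I)x\rangle\sum_k\frac{\lambda_ku_k(z)^2}{\lambda_k+\lambda}\le3\omega_r^2 .$$
Taking the supremum over $x$ completes the proof. ∎

### B.4 Concentration results

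**Lemma 8.** *Let $\xi_{ij}$, $i\le n$, $j\le p$, be square-integrable random elements of a separable Hilbert space. Suppose that the columns $(\xi_{ij})_{i\le n}$ are conditionally independent given a $\sigma$-field $\mathcal G$. For $\ell>2$ and $1\le s\le\ell$, put*
$$G_j:=\Big(\sum_i\|\xi_{ij}\|^\ell\Big)^{1/\ell},\qquad g:=\Big(\frac1p\sum_j\mathbb EG_j^s\Big)^{1/s},\qquad v:=\max_i\frac1p\sum_j\mathbb E[\|\xi_{ij}\|^2\mid\mathcal G].$$
*Then, with probability at least $1-\delta$,*
$$\max_i\Big\|\frac1p\sum_j(\xi_{ij}-\mathbb E[\xi_{ij}\mid\mathcal G])\Big\|\le C_\ell\left(\sqrt{\frac{v\log(2n/\delta)}p}+\delta^{-1/s}gp^{1/s-1}\right).$$

*Proof.* We may assume $0<g<\infty$. Let $\tau=g(4p/\delta)^{1/s}$ and $\xi'_{ij}=\xi_{ij}1\{G_j\le\tau\}$. By Markov's inequality, $\xi'_{ij}=\xi_{ij}$ for all $i,j$, except with probability $\delta/4$.

For every $i$, truncation changes the conditional mean of $\sum_j\xi_{ij}$ by at most $\sum_j\mathbb E[G_j1\{G_j>\tau\}\mid\mathcal G]$. This variable has expectation at most $pg^s\tau^{1-s}=\tau\delta/4$. It therefore exceeds $\tau$ with probability at most $\delta/4$.

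Conditionally on $\mathcal G$, apply theorem 6 to the centred $\xi'_{ij}$ in each row, with $V=pv$ and $t=\sqrt{3pv\log(4n/\delta)}+C'\tau$. Sum over $i$ and take expectations. The total failure probability is at most
$$\frac\delta4+\frac{2^\ell C_\ell}{(C'\tau)^\ell}\sum_j\mathbb E[G_j^\ell1\{G_j\le\tau\}]\le\frac\delta4+\frac{2^\ell C_\ell}{(C'\tau)^\ell}\,\tau^{\ell-s}pg^s=\frac\delta2,$$
on choosing $C'=2C_\ell^{1/\ell}$. ∎

**Lemma 9.** *Assume A1 and A2. Each of the following holds with probability at least $1-\delta$.*

*i) $\|\Phi^*\Phi-\Sigma\|\le C\sqrt{\log(2/\delta)/n}$.*

*ii) $\|B\|+\|\Delta\|\le C\delta^{-2/m}p^{-1/2}$.*

*iii) $\|K\|_\infty+\|N\|_\infty\le C\delta^{-2/m}\bar\rho$.*

*iv) $\|K\|_\infty+\|N\Phi\|_\infty\le C\rho/\delta$.*

*v) Under A4($a$), $\|B\|_\infty\le C(\rho+\kappa_a)/\delta$.*

*Parts i)–iv) also hold for dependent fields which satisfy (2).*

*Proof.* i) The operator $\Phi^*\Phi$ is an average of $n$ i.i.d. operators with Hilbert–Schmidt norm at most $M^2$. Its expected Hilbert–Schmidt distance from $\Sigma$ is thus at most $M^2n^{-1/2}$. The bounded differences inequality gives the claim.

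ii) For independent fields, (2) follows from (3). Every entry of the matrices $nB$, $nK$ and $nN$ has $L^{m/2}$ norm at most $Cp^{-1/2}$. For products of fields this is (2). For terms involving noise it is (3), applied conditionally on $Z$ and the fields.

The operator norm of an $n\times n$ matrix $A$ is at most the root mean square of the entries of $nA$. Since $m/2\ge2$, Minkowski's inequality bounds the $L^{m/2}$ norms of $\|B\|$, $\|K\|$ and $\|N\|$ by $Cp^{-1/2}$. Now use Markov's inequality.

iii)–v) Let $\bar\phi=\mathbb E\phi(Z_1)$, so that $\|\bar\phi\|=\beta$. Write
$$\Phi^*E_j=\bar E_j\bar\phi+\eta_j,\qquad \bar E_j:=\frac1n\sum_k\mathbf E_{kj},\qquad\eta_j:=\frac1n\sum_k\mathbf E_{kj}(\phi(Z_k)-\bar\phi).$$
We record four moment bounds.

- By A2, $\|X_j\|_n$, $\|E_j\|_n$, $\|Y_j\|_n$ and $\bar E_j$ have $L^m$ norm at most $C$.
- By A2, $|X_j|_m$ and $|E_j|_m$ have $L^m$ norm at most $Mn^{1/m}$.
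- Since the entries of $E_j$ are uncorrelated, $\|\bar E_j\|_{L^2}=n^{-1/2}$.
- By (3), applied conditionally on $\mathbf E$, we have $\|\eta_j\|_{L^m}\le Cn^{-1/2}$.

We apply lemma 8 seven times, as in the table below. In line 1, $\mathcal G$ is generated by $Z$ and the fields. In the other lines it is generated by $Z$. In line 7, $\ell_a$ is any fixed number with $0<1/\ell_a<1/2-a$.

| Line | $\xi_{ij}$ | $\ell$ | $1/s$ | $g/C$ at most | $gp^{1/s-1}/C$ at most |
|---|---|---|---|---|---|
| 1 | $\mathbf E_{ij}X_j$ | $m$ | $1/m$ | $n^{1/m}$ | $(np)^{1/m}/p$ |
| 2 | $\mathbf E_{ij}E_j$ | $m$ | $2/m$ | $n^{1/m}$ | $\kappa$ |
| 3 | $\mathbf E_{ij}\bar E_j$ | $m$ | $2/m$ | $n^{1/m}$ | $\kappa$ |
| 4 | $\mathbf E_{ij}\bar E_j$ | $m$ | $1/m+1/2$ | $n^{1/m-1/2}$ | $(np)^{1/m-1/2}$ |
| 5 | $\mathbf E_{ij}\eta_j$ | $m$ | $2/m$ | $n^{1/m-1/2}$ | $p^{-1/2}$ |
| 6 | $X_j(Z_i)Y_j$ | $m$ | $2/m$ | $n^{1/m}$ | $\kappa$ |
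| 7 | $X_j(Z_i)Y_j$ | $\ell_a$ | $1/2+1/m$ | $n^{1/2-a}$ | $n^{1/2-a}p^{1/m-1/2}$ |

In each line, $G_j$ is $|E_j|_\ell$ or $|X_j|_\ell$ multiplied by the norm of the second factor of $\xi_{ij}$. The bound on $g$ follows from independence in line 1, and from Hölder's inequality in the other lines. Line 7 also uses lemma 10.

In line 1, $v=p^{-1}\sum_j\|X_j\|_n^2$, which is at most $M^2\delta^{-2/m}$ with probability at least $1-\delta$. In the other lines $v\le C$ almost surely. This follows from the Cauchy–Schwarz inequality and the fourth moment bounds, using $|\bar E_j|\le\|E_j\|_n$ and $\|\eta_j\|\le2M\|E_j\|_n$. So the first term in lemma 8 is always at most $C\delta^{-2/m}\sqrt{\log n/p}$.

The rows of $K$ and $N$ are the centred averages in lines 1 and 2, which proves iii). The rows of $N\Phi$ are the centred averages of $\mathbf E_{ij}\Phi^*E_j$. They equal $\bar\phi$ times the averages in lines 3–4, plus those in line 5. Together with line 1, this proves iv). The rows of $B$ are the centred averages in lines 6–7, which proves v). In each case, a union bound over the few events involved changes only $C$. ∎

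**Lemma 10.** *Assume A1, A2 and A4($a$), and let $0<1/\ell<1/2-a$. Then $p^{-1}\sum_j\mathbb E|X_j|_\ell^2\le Cn^{1-2a}$.*

*Proof.* Condition on $Z$, and let $x=X_J$ with $J$ independent and uniform on $\{1,\dots,p\}$. Then $\mathbb E[x\otimes x]=\Phi\Phi^*$. By (5), $x=\Phi y$ with $y=\Phi^+x$, where $\Phi^+$ is the pseudo-inverse. The operator $\mathbb E[y\otimes y]$ is an orthogonal projection, so $\mathbb E[y\otimes y]\preceq I$.

Let $P_k$ be the projection onto the sum of the subspaces given by A4($a$) for dimensions $1,2,4,\dots,2^k$, and let $P_{-1}=0$. Then $P_k-P_{k-1}$ is a projection of rank less than $2^{k+1}$, and $\|\Phi(P_k-P_{k-1})\|_\infty\le C2^{-ka}$. So $x^{(k)}:=\Phi(P_k-P_{k-1})y$ satisfies
$$\mathbb E|x^{(k)}|_\infty^2\le C2^{k-2ka},\qquad\mathbb E|x^{(k)}|_2^2\le Cn2^{-2ka}.$$
From $|\cdot|_\ell\le|\cdot|_\infty^{1-2/\ell}|\cdot|_2^{2/\ell}$ and Hölder's inequality, we get
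$$(\mathbb E|x^{(k)}|_\ell^2)^{1/2}\le Cn^{1/\ell}2^{k(1/2-a-1/\ell)}.$$
The sum of these bounds over $0\le k\le k_*:=\lceil\log_2n\rceil$ is at most $Cn^{1/2-a}$. The remainder $x'=\Phi(I-P_{k_*})y$ satisfies $\mathbb E|x'|_\ell^2\le\mathbb E|x'|_2^2\le L^2n^{1-2a}$. Minkowski's inequality completes the proof. ∎

### B.5 Proof of proposition 5

Condition on $Z$. Clipping changes the mean of $\mathbf Y_{ij}\mathbf Y_{kj}$ by at most
$$\tau^{-2}\,\mathbb E\max(|\mathbf Y_{ij}|,|\mathbf Y_{kj}|)^4\le C\sqrt{\log n/p}.$$
The clipped products are independent over $j$, are bounded by $\tau^2$, and have variance at most $C$.

Form $\Delta$ from the clipped data. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all entries of $n\Delta$ have modulus at most $C(\sqrt{\log n/p}+\tau^2\log n/p)$. Hence $\|\Delta\|\le\|\Delta\|_\infty\le C\sqrt{\log n/p}$. Now apply lemma 9 i) with $\delta=1/n$, and then proposition 7 with the first term of the minimum. ∎

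## C Proof and supporting results for theorem 3

We may take $M=M_0$. Constants in this appendix depend only on $f,\mu,q,\sigma$.

### C.1 Preliminaries

Define
$$\Psi:=(T-\Phi\Phi^*)\Phi,\qquad\Theta(\mathbf Y):=\frac{\|\Psi\|_\infty}{1+\|T\|_\infty}.$$

**Lemma 11.** *For every data matrix, $\min_r\mathcal E_r\ge\min\{1,\Theta/(3(M+1)^2)\}$.*

*Proof.* Suppose that, for some $r$ and some isometry $Q$, the map $F:=SQ^*$ satisfies $\epsilon:=\|F-\Phi\|_\infty\le1$. The rows of $F$ are $p^{-1/2}Q\zeta_i$. By (4), $TF=FF^*F$. Hence
$$\Psi=T(\Phi-F)+(FF^*F-\Phi\Phi^*\Phi).$$
Changing one factor at a time in the second term gives $\|\Psi\|_\infty\le\epsilon\|T\|_\infty+3(M+1)^2\epsilon$. Thus $\Theta\le3(M+1)^2\epsilon$. ∎

**Lemma 12.** *Suppose that, given $Z$, the columns of $\mathbf Y$ are independent centred Gaussian vectors whose entries have variance at most $s^2$. Let $\nu^2:=\max_ip^{-1}\sum_j\mathbf Y_{ij}^2$. For each $\alpha>0$, with conditional probability at least $1-\alpha$,*
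$$\nu+\|T\|_\infty\le C_{\alpha,s}\big(1+\sqrt{\log n/p}\big).$$

*Proof.* We have $\mathbb E[\exp(\sum_j\mathbf Y_{ij}^2/(4s^2))\mid Z]\le2^{p/2}$. Markov's inequality and a union bound over $i$ then control $\nu$. By the Cauchy–Schwarz inequality, $\|T\|_\infty\le\nu\,(p^{-1}\sum_j\|Y_j\|_n^2)^{1/2}$. The last factor has conditional second moment at most $s^2$. ∎

By lemma 11, it suffices to find, for each term $t$ of the claimed rate, a model in which $\mathbb P(\Theta\ge c\min\{1,t\})\ge c$. We then select the model that corresponds to the largest term.

Let $w:=\Phi e_1$, let $\mathbf 1$ be the vector of ones, and put
$$\Omega_Z:=\{\|w\|_n^2\ge\lambda_1/2,\ \|\Phi^*\mathbf 1\|\ge\beta/2\}.$$
By the law of large numbers, $\mathbb P(\Omega_Z)\ge0.99$ for $n\ge n_0$. On $\Omega_Z$ we have $\|\Phi^*w\|\ge\langle\Phi^*w,e_1\rangle=\|w\|_n^2\ge\lambda_1/2$.

### C.2 The terms $n^{-1}$ and $\sqrt{\log n/p}$

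Take i.i.d. centred Gaussian fields with covariance $f$, and i.i.d. standard Gaussian noise. Condition on a value of $Z$ in $\Omega_Z$.

The variables $t_j:=\langle Y_j,w\rangle_n$ are i.i.d. centred Gaussian, with variance
$$s_0^2=\|\Phi^*w\|^2+\sigma^2\|w\|_n^2/n\ge\lambda_1^2/4.$$
The event $\{p^{-1}\sum_jt_j^2\ge s_0^2\}$ has probability at least $c_0:=\inf_p\mathbb P(\chi_p^2\ge p)>0$. On this event $\langle w,\Psi e_1\rangle_n\ge\sigma^2\|w\|_n^2/n$, and so $\|\Psi\|_\infty\ge c/n$.

Condition further on the fields and on all the $\langle E_j,w\rangle_n$. This fixes the $t_j$. The vector $\Psi e_1=p^{-1}\sum_jt_jY_j-\Phi\Phi^*w$ is then distributed as a fixed vector plus
$$\sigma p^{-1}\Big(\sum_jt_j^2\Big)^{1/2}Pg,$$
where $g$ is standard Gaussian in $\mathbb R^n$ and $P$ is the projection onto $w^\perp$.

The quantity $|g-Pg|_\infty$ is at most the modulus of a standard Gaussian variable. So for $n\ge n_0$, we have $|Pg|_\infty\ge\frac12\sqrt{\log n}$ with probability at least $1/2$. For any vectors $y$ and $u$, one of $|y\pm u|_\infty$ is at least $|u|_\infty$. By the symmetry of $g$, it follows that
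$$\|\Psi\|_\infty\ge c\big(n^{-1}+\sqrt{\log n/p}\big)$$
with probability at least $c_0/4$, given $Z$. Lemma 12 with $\alpha=c_0/8$ now shows that $\Theta\ge c\min\{1,n^{-1}+\sqrt{\log n/p}\}$ with probability at least $c$.

This proves the theorem when $p<\log n$. From now on we assume $p\ge\log n\ge2$.

### C.3 Three models with a rare large entry

Call a variable a *$\pi$-sign* if it equals $+1$ and $-1$ with probability $\pi/2$ each, and is zero otherwise. All random ingredients below are independent, and $g_{ij}$ and $g_j$ are standard Gaussian.

**Model I**, for the term $(np)^{1/m}/p$. The fields are as in section C.2. Let $b=0$ and $h=\min\{(np)^{1/m},p\}$. With $1/(np)$-signs $\varepsilon_{ij}$, set
$$\mathbf E_{ij}=(1-h^2/(np))^{1/2}g_{ij}+h\varepsilon_{ij}.$$

**Model II**, for the last term of $\rho$. We may assume $\beta>0$ and $p\ge n$, since otherwise this term is at most a constant times the previous one. The fields are again as in section C.2. Let
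$$b=\tfrac12\min\{\sqrt{p/n},p^{1/m}\},\qquad h=\tfrac12(np)^{1/m}.$$
With $1/p$-signs $\varepsilon_j$ and uniform indices $i_j\in\{1,\dots,n\}$, set
$$E_j=(I-\Xi)^{1/2}g_j+\varepsilon_j(b\mathbf 1+he_{i_j}).$$
Here $\Xi=p^{-1}[(b^2+2bh/n)\mathbf 1\mathbf 1^\top+h^2I/n]$ is the covariance matrix of the second summand. Its norm is $(b\sqrt n+h/\sqrt n)^2/p\le1$. So $E_j$ is well defined and has identity covariance.

**Model III**, for the term $\kappa_a$ when $f=f_a$, in which case $\beta=2$. The noise is i.i.d. standard Gaussian. Let
$$b=p^{1/m},\qquad h=\min\{(np)^{1/m},\;p^{1/2}n^{1/2-a},\;p^{1-1/m}\}.$$
With $1/p$-signs $\varepsilon_j$ and uniformly placed arcs $\mathcal A_j$ of length $1/n$, set
$$X_j(z)=X_j^0(z)+\varepsilon_j\big(b+h1\{z\in\mathcal A_j\}\big).$$
The second summand has a continuous stationary covariance. Its Fourier coefficient at $0$ is $(b+h/n)^2/p\le4$. Its coefficient at $k\ne0$ is at most $h^2p^{-1}\max(n,|k|)^{-2}\le|k|^{-1-2a}$. Subtracting this covariance from $f_a$ therefore leaves a continuous positive semi-definite kernel. We take $X_j^0$ to be centred Gaussian with that kernel as its covariance.

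In each model, the non-Gaussian part of an entry has $L^m$ norm at most $bp^{-1/m}+h(np)^{-1/m}\le2$. A standard Gaussian has $L^m$ norm at most $\sqrt m$. So all three models belong to $\mathcal P_{n,p}$. Their parameters satisfy
$$b\le\sqrt p,\qquad h\le\min\{p,(np)^{1/4}\},\qquad bh\le p,\tag{10}$$
and in models II and III also $h\le b\sqrt n$.

Put $t=h/p$ in model I, and $t=bh/p$ in models II and III. The three values are
$$\min\{1,(np)^{1/m}/p\},\qquad\tfrac14\min\{(np)^{1/m-1/2},\kappa\},\qquad\min\{1,\kappa_a\}.$$
It remains to prove that $\mathbb P(\Theta\ge ct)\ge c$ in each model.

### C.4 Completion of the proof

In each model $\mathbf Y=\mathbf Y^0+\mathbf W$, where $\mathbf Y^0$ collects the Gaussian parts. Given $Z$, the two matrices are independent, $\mathbf W$ is symmetrically distributed, and $\mathbb P(\mathbf W=0\mid Z)\ge1/4$.

Let $\Omega_1$ be the event that $\mathbf W$ has exactly one nonzero column, say column $j$, and that this column equals $\pm x$, where
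$$x=\varsigma(b\mathbf 1+he_i)\quad\text{for some }i.$$
Here $\varsigma=\sigma$ in models I and II, and $\varsigma=1$ in model III. A binomial variable with mean one equals one with probability at least $e^{-1}$. Apply this to the number of nonzero signs and, in model III, also to the number of latent variables in the arc. We get $\mathbb P(\Omega_1)\ge e^{-2}$, and hence $\mathbb P(\Omega_1\cap\Omega_Z)\ge0.1$.

Condition on $(Z,\mathbf W)$ in $\Omega_1\cap\Omega_Z$, and let $y$ be column $j$ of $\mathbf Y^0$. We use superscripts $0$ and $\pm$ for quantities computed from $\mathbf Y^0$ and from $\mathbf Y^0\pm xe_j^\top$. Then
$$T^\pm=T^0\pm p^{-1}(x\otimes y+y\otimes x)+p^{-1}x\otimes x.\tag{11}$$

*The denominators.* By lemma 12 and Markov's inequality, with conditional probability at least $0.9$,
$$\|T^0\|_\infty\le C,\qquad|y|_\infty\le C\sqrt p,\qquad\|y\|_n\le C.$$
By (10), $|x|_\infty\le Cp$ and $\|x\|_n\le\varsigma(b+h/\sqrt n)\le C\sqrt p$. Also
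$$|x|_\infty\|x\|_n\le\varsigma^2(b^2+2bh+h^2/\sqrt n)\le Cp.$$
So (11) gives $\|T^\pm\|_\infty\le C$.

*The numerators in model I.* By (11), row $i$ of $\Psi^+-\Psi^-$ is
$$\frac{2\sigma h}p\Big(\Phi^*y+\frac{y_i\phi(Z_i)}n\Big).$$
The first coordinate of the bracket is $\langle y,w\rangle_n+y_iw_i/n$. It is centred Gaussian, with standard deviation at least $\lambda_1/2-C/n$. For $n\ge n_0$, it follows that $\|\Psi^+-\Psi^-\|_\infty\ge ct$ with conditional probability at least $0.9$.

*The numerators in models II and III.* By (11), row $i$ of $\Psi^++\Psi^--2\Psi^0$ is $2x_i\Phi^*x/p$. Since $h\le b\sqrt n$, its norm is at least
$$\frac{2\varsigma^2h}p\Big(\frac{b\beta}2-\frac{Mh}n\Big)\ge ct\qquad\text{for }n\ge n_0 .$$

In every model we have thus shown that, for some $c>0$,
$$\mathbb P\Big(\max\{\Theta(\mathbf Y^0),\Theta(\mathbf Y^0+\mathbf W),\Theta(\mathbf Y^0-\mathbf W)\}\ge ct\Big)\ge0.08 .$$
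Let $\pi_*:=\mathbb P(\Theta(\mathbf Y)\ge ct)$. By symmetry, $\mathbb P(\Theta(\mathbf Y^0-\mathbf W)\ge ct)=\pi_*$. By conditional independence and $\mathbb P(\mathbf W=0\mid Z)\ge1/4$, we have $\mathbb P(\Theta(\mathbf Y^0)\ge ct)\le4\pi_*$. Hence $6\pi_*\ge0.08$, which completes the proof of theorem 3. ∎
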